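\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A sharp lower bound in the pointwise second-order condition for stochastic optimal controls along flat directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

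\begin{abstract}
For stochastic optimal controls that are singular in the classical sense, H.~Zhang and X.~Zhang proved a pointwise condition $M\le0$. We determine how large $-M$ must be along directions in which the increment of the generalized Hamiltonian is of fourth order. The data are of class $C^5$ with bounded derivatives, the control region is compact and convex, and the noise is scalar. When the diffusion is affine in the control, the bound is $MK\ge\kappa^2N^2/3$. Here $K\le0$ and $N$ are coefficients of fourth and third order, and $\kappa=4.84\ldots$ is the best constant in a moment inequality for It\^o integrals, which we identify. Examples attain every triple allowed by the bound. For each $k$, another example shows that variations made of $k$ adaptively chosen needles cannot reach the constant.
\end{abstract}

\section{Introduction}

Fix $T>0$. Let $W$ be a one-dimensional Brownian motion on a complete probability space $(\Omega,\cF,P)$, with augmented natural filtration $\{\cF_t\}$. We study the system
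\begin{equation}\label{sys}
dx(t)=b(t,x(t),u(t))\,dt+\sigma(t,x(t),u(t))\,dW(t),\qquad x(0)=x_0\in\R^n,
\end{equation}
and seek to minimize
\begin{equation}\label{cost}
J(u)=\E\Big[\int_0^Tf(t,x(t),u(t))\,dt+h(x(T))\Big].
\end{equation}
The data may be random. Admissible controls are the progressively measurable processes with values in a compact convex set $U\subset\R^m$. We call $\bar u$ a \emph{weak local minimizer} if it minimizes $J$ among the admissible controls in some $L^\infty$-neighborhood of $\bar u$. Every optimal control has this property.

By Peng's maximum principle \cite{Peng}, an optimal control maximizes a generalized Hamiltonian $\cH(t,\cdot)$. The control is \emph{singular in the classical sense} if the gradient and the Hessian of $\cH(t,\cdot)$ vanish at $\bar u(t)$. For ordinary differential equations, pointwise tests for singular controls are classical \cite{GK,Jac}. Tang \cite{Tang} gave one for uncontrolled diffusions, and Bonnans and Silva \cite{BS} gave integral conditions for controlled diffusions. The first pointwise test for a controlled diffusion is due to H.~Zhang and X.~Zhang \cite[Theorem 3.9]{ZZ1}. They assume Malliavin regularity of the singular optimal control $\bar u$ and of the process $\bS$ in \eqref{S} below, and prove that
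\begin{equation}\label{ZZ}
\ip{\bS b_uw}{w}+\ip{\nabla\bS\,\sigma_uw}{w}-\ip{\bS\sigma_uw}{\nabla\bar u}\le0,\qquad w\in U-\bar u(t),
\end{equation}
where $\nabla$ is the trace of the Malliavin derivative. There are later versions for nonconvex regions \cite{FZZ,ZZ2}, evolution equations \cite{LZZ} and uncertain models \cite{Jing}.

Let $M$ be the left side of \eqref{ZZ}. It can be written without Malliavin derivatives (Remark \ref{remM}), and we shall not assume that they exist. Our aim is to find how far \eqref{ZZ} can be improved, in the sense of a lower bound for $-M$. We consider \emph{flat} directions $w$, that is, those for which
\[
\cH(t,\bar u(t)+\rho w)-\cH(t,\bar u(t))=\tfrac1{24}K\rho^4+O(\rho^5).
\]
Two more coefficients are involved, a third-order coefficient $N$ and $L=\ip{\bS\sigma_{uu}[w,w]}{w}$. Both vanish if the diffusion is uncontrolled. For $C^5$ data satisfying the bounds (A2) below, we obtain the following.

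\begin{itemize}
\item At a weak local minimizer, every flat direction satisfies $M\le0$, $K\le0$ and $3MK\ge\Lambda(N,L)^2$, where $\Lambda$ is a universal norm on $\R^2$ (Theorem \ref{thmnec}). If $\sigma$ is affine in $u$, the last inequality reads
\begin{equation}\label{intro}
MK\ge\frac{\kappa^2}{3}N^2,\qquad 4.84<\kappa<4.85 .
\end{equation}
The number $\kappa$ is determined by a nonlinear ordinary differential equation (Theorem \ref{thmkappa}). If both $\pm w$ are feasible, then $N=0$ and the bound reads $MK\ge3L^2$.

\item Nothing more can be said about these four numbers. Every quadruple allowed by the bound occurs at a singular optimal control of a polynomial problem with $U=[0,1]$ (Theorem \ref{thmsharp}). For a scalar control resting at an endpoint of $U$, the strict bound and the known integral condition are also sufficient for weak optimality on short intervals, under boundedness and continuity assumptions (Theorem \ref{thmsuf}).

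\item For each $k$ there is a singular control that satisfies the maximum principle and \eqref{ZZ} strictly, is strictly better than every variation made of $k$ adaptively chosen needles, and is not a weak local minimizer (Example \ref{exk}).
\end{itemize}

Flatness cannot be omitted (Example \ref{exflat}). We compute $\Lambda$ on the two axes only; elsewhere we have a variational formula and two-sided bounds.

The bound comes from the difficulty described in \cite[Subsection 3.2]{ZZ1}: on an interval of length $\theta$, a time integral of an It\^o integral has size $\theta^{3/2}$. For a variation of height $\eps$, the terms carrying $M$ and $K$ have sizes $\eps^2\theta^2$ and $\eps^4\theta$. Those carrying $N$ and $L$ are of the It\^o type and have size $\eps^3\theta^{3/2}$. All four balance when $\theta=\eps^2$. The last two have mean zero to leading order for an ordinary needle, but not for a variation that reacts to the noise. Finding the best reaction is a problem about martingale inequalities.

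We solve it by Burkholder's method of special functions \cite{Bur}. The closest results known to us are the sharp moment inequalities of Davis \cite{Dav}, from which we take the use of a self-similar function and a self-similar stopping boundary; see also \cite{SS}. Those are optimal stopping problems, whereas here the volatility is chosen as well, and the equation becomes nonlinear. The third adjoint equation used below appears in \cite{ZZ2}. In the deterministic theory of Dmitruk and Milyutin, cubic terms also enter conditions for singular extremals, though for a stronger notion of minimum \cite{Dm}.

Section 2 introduces the test processes and the differential equation. Section 3 contains the main results and the examples. The remaining proofs are in Section 4.

\section{Some preliminaries}

\subsection{Notation and test processes}

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $\chi_E$ for an indicator, and $C$ for a constant that may change from line to line. A \emph{Lebesgue point} of $\varphi\in L^2([0,T]\times\Omega)$ is a time $\tau<T$ with
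$\int_\tau^{\tau+\theta}\|\varphi(t)-\varphi(\tau)\|_2^2\,dt=o(\theta)$ as $\theta\to0^+$. Almost every time is one.

Let $B$ be a Brownian motion on $[0,\infty)$. Let $r=r(t,B)$ be a bounded predictable functional of $B$ that vanishes after some deterministic time. Put
\[
X(t)=\int_0^tr\,ds,\quad Y(t)=\int_0^tr\,dB,\quad Z(t)=\int_0^tr^2\,dB,\quad A(t)=\int_0^tr^2\,ds .
\]
The same letters without an argument denote the final values. It\^o's formula gives
\begin{equation}\label{ito}
\begin{aligned}
\E X^2&=2\,\E\int r(t)X(t)\,dt, &\qquad \E Y^3&=3\,\E\int r(t)^2Y(t)\,dt=3\,\E(AY),\\
\E(XZ)&=\E\int r(t)Z(t)\,dt, & \E Z^2&=\E\int r(t)^4\,dt .
\end{aligned}
\end{equation}
Let $\cV$ be the set of such $r$ that are nonnegative and not a.e.\ zero. For $r\in\cV$, H\"older's inequality gives $A^{3/2}\le X(\int r^4dt)^{1/2}$, so that
\begin{equation}\label{holder}
\E A^{3/2}\le\|X\|_2\|Z\|_2 .
\end{equation}
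By the Burkholder--Davis--Gundy (BDG) inequality, the quantities
\begin{equation}\label{Lambda}
\Lambda(N,L)=\sup_{r\in\cV}\frac{|N\,\E Y^3+3L\,\E(XZ)|}{\|X\|_2\|Z\|_2},\qquad
\kappa=\Lambda(1,0)=\sup_{r\in\cV}\frac{|\E Y^3|}{\|X\|_2\|Z\|_2}
\end{equation}
are therefore finite.

We say that $r\in\cV$ \emph{consists of $k$ needles} if $r=\sum_{j=1}^k\alpha_j\chi_{(s_j,s_j+\theta_j]}$. Here the $s_j$ are bounded stopping times with $s_j+\theta_j\le s_{j+1}$, and $\alpha_j,\theta_j\ge0$ are bounded and known at time $s_j$. Let $\kappa_k$ be the second supremum in \eqref{Lambda}, restricted to these $r$.

For real $M,K,N,L$, set
\begin{equation}\label{F}
F(r)=\E\Big[\frac M2X^2+\frac N6Y^3+\frac L2XZ+\frac K{24}Z^2\Big].
\end{equation}

\begin{lemma}\label{lemF}
{\rm(i)} We have $F\le0$ on $\cV$ if and only if
\begin{equation}\label{cond}
M\le0,\qquad K\le0,\qquad 3MK\ge\Lambda(N,L)^2 .
\end{equation}
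It suffices to test those $r\in\cV$ that are bounded by $1$ and vanish after time $1$.

{\rm(ii)} We have $\max\{3|L|,\ \kappa|N|-3|L|\}\le\Lambda(N,L)\le\kappa|N|+3|L|$.
\end{lemma}

\begin{proof}
(i) For $\alpha>0$ and $\beta\ne0$, let $\tilde r(t)=\alpha\,r\big(\beta^{-2}t,\beta^{-1}B(\beta^2\cdot)\big)$. Its triple $(\tilde X,\tilde Y,\tilde Z)$ has the law of $(\alpha\beta^2X,\alpha\beta Y,\alpha^2\beta Z)$. Hence
\begin{equation}\label{scale}
F(\tilde r)=\alpha^2\beta^2\Big[\frac M2\beta^2\,\E X^2+\frac{\alpha\beta}6\E(NY^3+3LXZ)+\frac K{24}\alpha^2\,\E Z^2\Big].
\end{equation}
The bracket is a quadratic form in $(\alpha,\beta)$, and its sign can be tested with small $\alpha$ and $|\beta|$. It is nonpositive for every $r$ exactly when \eqref{cond} holds.

(ii) By the Cauchy--Schwarz inequality, only $\Lambda(N,L)\ge3|L|$ needs proof. Let $\varsigma$ be the minimum of a constant $t_0>0$ and the exit time of $B$ from $(-1,\ell)$. Put $\xi=B(\varsigma)$ and
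$r_j=\chi_{[0,\varsigma]}+j^{-1}\xi^+\chi_{(t_0,t_0+j^2]}$.
As $j\to\infty$, we have $X/j\to\xi^+$ and $Z\to\xi$ in $L^2$, while $Y$ stays bounded in $L^3$. Thus $\Lambda(N,L)\ge3|L|\,\|\xi^+\|_2/\|\xi\|_2$. As $t_0\to\infty$, the ratio tends to $\sqrt{\ell/(\ell+1)}$. Now let $\ell\to\infty$.
\end{proof}

\subsection{A singular differential equation}

Write $\cL\phi=\phi-\frac78z\phi'+\frac38z^2\phi''$. For $y>0$ and $z=xy^{-3/2}$, differentiation gives
\begin{equation}\label{selfsim}
\partial_x\big(y^3\phi(z)\big)=y^{3/2}\phi'(z),\qquad \partial_y^2\big(y^3\phi(z)\big)=6y\,\cL\phi(z).
\end{equation}

\begin{lemma}\label{lemode}
There is exactly one $\phi\in C^1([0,\frac25])\cap C^2((0,\frac25])$ with $\phi'<0$ and
\begin{equation}\label{ode}
\cL\phi=(-\phi'/2)^{2/3},\qquad\phi(0)=1,\quad\phi'(0)=-2 .
\end{equation}
It is smooth for $z>0$, and $\frac34(1-\frac z8)\le\phi''\le\frac34$. The function $\psi=2\phi+z\phi'$ decreases strictly and has a zero $z_0\in(0,\frac25)$. This point maximizes $z^2\phi(z)$, and
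\begin{equation}\label{num}
0.04252<z_0^2\phi(z_0)<0.04264 .
\end{equation}
\end{lemma}

\begin{proof}
For small $\delta>0$, solve forward the system
\begin{equation}\label{pq}
p'=-q,\qquad 9z^2q'=3p-(8p^{-1/3}-3z)q
\end{equation}
from $p(\delta)=1-\frac38\delta$, $q(\delta)=\frac38$. We claim that $\frac38(1-\frac z8)\le q\le\frac38$ on $[\delta,\frac25]$. As long as this holds, $1-\frac38z\le p\le1-\frac13z$.

On the upper edge we use $p^{-1/3}\ge1+\frac z9$ and find
\[
9z^2q'=3\big(p-p^{-1/3}+\tfrac38z\big)\le3z\big(\tfrac38-\tfrac49\big)<0 .
\]
On the lower edge we use $(1-t)^{-1/3}\le1+\frac t3+\frac{t^2}3$, valid for $0\le t\le0.15$, and find
\[
9z^2q'\ge3-\tfrac98z-\tfrac38\big(1-\tfrac z8\big)\big(8-2z+\tfrac38z^2\big)\ge-\tfrac{15}{64}z^2 .
\]
So $q'>-\frac3{64}$ there, and the claim follows.

Let $\delta\to0$. The Arzel\`a--Ascoli theorem gives a solution of \eqref{pq} on $(0,\frac25]$ with the same bounds. Define $\phi=p^{2/3}-\frac74zp-\frac34z^2q$. Then \eqref{pq} gives $\phi'=-2p$ and $\phi''=2q$, and \eqref{ode} follows.

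For uniqueness, write \eqref{ode} as $\frac34z^2p'=\phi-p^{2/3}+\frac74zp$ with $p=-\phi'/2$. The differences $\hat\phi,\hat p$ of two solutions satisfy $\frac34z^2\hat p'=\hat\phi-c(z)\hat p$, where $c(z)\ge\frac12$ near $0$, and $\hat p(0)=0$. Variation of constants gives
$|\hat p(z)|\le2\sup_{[0,z]}|\hat\phi|\le4z\sup_{[0,z]}|\hat p|$.
The solutions therefore agree near $0$, and hence everywhere.

Next, $\psi'=-6p+2zq<0$ and $\psi(0)=2$. Also $\psi\le2-6z+\frac32z^2$, which is negative at $\frac25$. Since $(z^2\phi)'=z\psi$, the zero of $\psi$ is the maximum point. Finally,
\[
z^2-2z^3+\tfrac38z^4-\tfrac1{64}z^5\le z^2\phi(z)\le z^2-2z^3+\tfrac38z^4 .
\]
The left side exceeds $0.04252$ at $z=0.367$. The right side is largest on $[0,\frac25]$ at $z=2-\frac23\sqrt6$, where it is less than $0.04264$.
\end{proof}

\section{Sharp second-order necessary conditions}

\subsection{The best constant}

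\begin{theorem}\label{thmkappa}
With $\phi$ as in Lemma \ref{lemode},
\[
\kappa=\Big(\max_{0\le z\le2/5}z^2\phi(z)\Big)^{-1/2}.
\]
In particular, $4.84<\kappa<4.85$. Moreover, $\kappa_k<\kappa$ for every $k$.
\end{theorem}

The proof is in Subsection \ref{pfkappa}. For comparison, Davis's sharp inequality $\|Y\|_3\le\sqrt3\,\|A^{1/2}\|_3$ \cite{Dav} and \eqref{holder} give only $\kappa\le3\sqrt3=5.19\ldots$

\subsection{The lower bound}

We make the following assumptions.
\begin{itemize}
\item[\bf(A1)] $U$ is nonempty, compact and convex.
\item[\bf(A2)] The functions $b,\sigma,f$ are progressively measurable in $(t,\omega)$, and $h$ is $\cF_T$-measurable. All are of class $C^5$ in $(x,u)$. On $\R^n\times U$, the derivatives of $b,\sigma$ of orders $1$ to $5$ and those of $f,h$ of orders $2$ to $5$ are bounded. On $\{0\}\times U$, the four functions and their first derivatives are bounded. All bounds are uniform in $(t,\omega)$.
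\end{itemize}

Fix an admissible control $\bar u$ with state $\bar x$. Derivatives of the data written without arguments are taken along $(\bar x,\bar u)$. For $\varphi=b,\sigma,f$, put
$\Delta\varphi=\varphi(t,\bar x(t)+y,u)-\varphi(t,\bar x(t),\bar u(t))$, and put $\Delta h(y)=h(\bar x(T)+y)-h(\bar x(T))$.

We use three adjoint pairs $(P_j,Q_j)$, $j=1,2,3$, whose values are symmetric $j$-linear forms on $\R^n$. It is convenient to collect them in the polynomials
\[
\Psi(t,y)=\sum_{j=1}^3\frac1{j!}P_j(t)[y,\dots,y],\qquad \Xi(t,y)=\sum_{j=1}^3\frac1{j!}Q_j(t)[y,\dots,y],
\]
and to set
\[
\cG(t,y,u)=\ip{\Psi_y}{\Delta b}+\ip{\Xi_y}{\Delta\sigma}+\tfrac12\ip{\Psi_{yy}\Delta\sigma}{\Delta\sigma}-\Delta f .
\]
Let $\cT$ denote the Taylor polynomial of degree three at $y=0$. The adjoint equations are
\begin{equation}\label{adj}
d\Psi(t,\cdot)=-\cT\cG(t,\cdot,\bar u(t))\,dt+\Xi(t,\cdot)\,dW(t),\qquad\Psi(T,\cdot)=-\cT\Delta h .
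\end{equation}
The part of degree $j$ in \eqref{adj} is a linear backward equation for $(P_j,Q_j)$ with bounded coefficients, whose source involves only the lower pairs. By \cite{EPQ} it has a unique solution, and $\sup_t|P_j|$ and $\int_0^T|Q_j|^2dt$ have moments of all orders.

For $j=1,2$ these are the adjoint equations of \cite{Peng,ZZ1}. We have $\cG(t,0,u)=\cH(t,u)-\cH(t,\bar u(t))$. With $H=\ip{P_1}{b}+\ip{Q_1}{\sigma}-f$, the process $\bS$ of \cite{ZZ1} is
\begin{equation}\label{S}
\bS=\cG_{yu}(t,0,\bar u(t))=H_{xu}+b_u^\top P_2+\sigma_u^\top Q_2+\sigma_u^\top P_2\sigma_x .
\end{equation}
Put $\tilde b=b_u-\sigma_x\sigma_u$, and let $d\Phi=b_x\Phi\,dt+\sigma_x\Phi\,dW$ with $\Phi(0)$ the identity. The linearized state for $v=u-\bar u$ is
\begin{equation}\label{y1}
y_1(t)=\Phi(t)\int_0^t\Phi^{-1}\tilde b\,v\,ds+y_0(t),\qquad y_0(t)=\Phi(t)\int_0^t\Phi^{-1}\sigma_uv\,dW .
\end{equation}
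The integral condition of \cite[Theorem 3.4]{ZZ1} for a singular optimal control is
\begin{equation}\label{int}
\E\int_0^T\ip{\bS y_1}{u-\bar u}\,dt\le0\qquad\text{for all admissible }u .
\end{equation}

\begin{definition}
A vector $w\in U-\bar u(t)$ is \emph{singular} at $(t,\omega)$ if $\cG(t,0,\bar u(t)+\rho w)=O(\rho^3)$ as $\rho\to0$. It is \emph{flat} if this quantity is $O(\rho^4)$. With the derivatives of $\cG$ taken at $(t,0,\bar u(t))$, its coefficients are
\begin{equation}\label{coef}
\begin{aligned}
M&=\ip{\bS\tilde bw}{w},&\qquad K&=\cG_{uuuu}[w,w,w,w],\\
N&=\cG_{yuu}[\sigma_uw,w,w],& L&=\ip{\bS\sigma_{uu}[w,w]}{w}.
\end{aligned}
\end{equation}
\end{definition}

If $\bar u$ is singular in the classical sense, then every $w\in U-\bar u(t)$ is singular.

\begin{theorem}\label{thmnec}
Let (A1)--(A2) hold and let $\bar u$ be a weak local minimizer. Then the following hold for a.e.\ $(t,\omega)$.

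{\rm(i)} Every flat direction satisfies
\[
M\le0,\qquad K\le0,\qquad3MK\ge\Lambda(N,L)^2 .
\]
In particular, $MK\ge3L^2$. If $L=0$, as is the case when $\sigma$ is affine in $u$, then $MK\ge\kappa^2N^2/3$.

{\rm(ii)} If $w$ is singular and $\bar u(t)\pm w\in U$, then $w$ is flat and $N=0$.
\end{theorem}

The proof is in Subsection \ref{pfnec}.

\begin{remark}\label{remM}
Suppose that the hypotheses of \cite[Theorem 3.9]{ZZ1} also hold. Then $M$ equals the left side of \eqref{ZZ}. To see this, fix $v\in U$, insert the needle $\chi_E\chi_{[\tau,\tau+\theta)}(v-\bar u)$ in \eqref{int}, and divide by $\theta^2/2$. It is shown in \cite[Subsection 4.2]{ZZ1} that, along a sequence $\theta\to0$, the result tends to the integral over $E$ of the left side of \eqref{ZZ}. This holds for a.e.\ $\tau$ and for a dense family of events $E\in\cF_\tau$. On the other hand, Lemma \ref{lemnoise}, applied after the reduction in Subsection \ref{pfnec}, removes $y_0$ from \eqref{int}. The Lebesgue differentiation theorem then gives the limit $\E[\chi_EM]$.
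\end{remark}

\subsection{Sharpness of the bound}

Given real $M,K,N,L$ and any $T>0$, consider the problem with $m=1$, $n=4$, $x(0)=0$ and
\begin{equation}\label{model}
\begin{gathered}
dx_1=u\,dt,\qquad dx_2=u\,dW,\qquad dx_3=u^2dt,\qquad dx_4=u^2dW,\\
h(x)=-\tfrac12\big(Mx_1^2+Nx_2x_3+Lx_1x_4\big),\qquad f=-\tfrac1{24}Ku^4 .
\end{gathered}
\end{equation}
If $L=0$, the component $x_4$ can be deleted, and the diffusion is then linear in $u$.

\begin{theorem}\label{thmsharp}
In problem \eqref{model}, the control $\bar u\equiv0$ is singular in the classical sense, and $w=1$ is flat with coefficients $M,K,N,L$.

{\rm(i)} If $U=[0,1]$ and \eqref{cond} holds, then $\bar u$ is optimal.

{\rm(ii)} If $U=[-1,1]$, \eqref{cond} holds and $N=0$, then $\bar u$ is optimal.

Thus Theorem \ref{thmnec} describes exactly which quadruples can occur, for flat directions in general and for those with both $\pm w$ feasible.
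\end{theorem}

\begin{proof}
Assumption (A2) holds, $\bar x=0$, and \eqref{adj} is solved by $\Psi=-h$, $\Xi=0$. Hence
\[
\cG(t,y,u)=u\big(My_1+\tfrac L2y_4\big)+\tfrac N2u^2y_2+\tfrac K{24}u^4 ,
\]
where $y_1,\dots,y_4$ are the coordinates of $y$. This gives the first assertion. By \eqref{ito}, $J(u)=-F(u)$, so (i) follows from Lemma \ref{lemF}. In case (ii) we have $MK\ge3L^2$, so the expression inside the expectation in \eqref{F} is a nonpositive quadratic form in $(X,Z)$.
\end{proof}

In these examples $\bar u$ and $\bS$ are constant, so the Malliavin hypothesis of \cite{ZZ1} holds. Adding that hypothesis would therefore not improve the bound.

The strict bound also has a converse for general data, proved in Subsection \ref{pfsuf}. When $m=1$ and $w=1$, we write $R=\cG_{yuu}(t,0,\bar u(t))$, viewed as a row vector, and $\Theta=(\bS,R,K,\tilde b,\sigma_u,\sigma_{uu})$.

\begin{theorem}\label{thmsuf}
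Let $U=[0,1]$ and $\bar u\equiv0$, and let (A2) and \eqref{int} hold. Assume that $w=1$ is flat a.e., that the processes $P_j,Q_j$ are bounded, and that $\Theta$ has continuous paths. Suppose that at some $\tau\in[0,T)$, almost surely,
\[
M\le0,\qquad K\le0,\qquad3MK\ge\Lambda(N,L)^2+c_0
\]
for a constant $c_0>0$. Then there are $\eps,c>0$ and a stopping time $\tau'>\tau$ such that
\[
J(u)-J(0)\ge c\,\E\Big[\Big(\int_0^Tu\,dt\Big)^2+\int_0^Tu^4\,dt\Big]
\]
for every admissible $u\le\eps$ that vanishes outside $[\tau,\tau']$.
\end{theorem}

We close this section with two examples.

\begin{example}\label{exk}
Let $U=[0,1]$ and $\mu>0$. For the first three equations of \eqref{model}, take
\[
J(u)=\E\Big[x_1(T)^2-\mu\,x_2(T)x_3(T)+\int_0^Tu^4\,dt\Big].
\]
At $\bar u\equiv0$ we have $(M,K,N,L)=(-2,-24,-2\mu,0)$.

The tests of \cite{Peng,ZZ1,ZZ2} do not depend on $\mu$. Indeed, $\cH(t,u)-\cH(t,0)=-u^4$, so the maximum principle holds strictly. The condition of \cite{ZZ2}, which concerns other maximizers of $\cH$, is then empty. The left sides of \eqref{ZZ} and \eqref{int} are $-2w^2$ and $-\E(\int_0^Tu\,dt)^2$, so these conditions hold strictly too.

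By Theorems \ref{thmnec} and \ref{thmsharp}, $\bar u$ is optimal when $\mu\le6/\kappa=1.23\ldots$ For larger $\mu$ it is not a weak local minimizer, however small $T$ is.

Now fix $k$. By Theorem \ref{thmkappa}, we can choose $\mu$ with $\mu\kappa_k<6<\mu\kappa$. Then $\bar u$ is not a weak local minimizer, yet every nonzero control that consists of $k$ needles has
\[
J(u)\ge\|X\|_2^2+\|Z\|_2^2-\frac{\mu\kappa_k}3\|X\|_2\|Z\|_2>0=J(\bar u).
\]
Hence the constant in \eqref{intro} cannot be derived by comparing $\bar u$ only with variations made of a bounded number of needles. This is so even when the position, height and length of each needle depend on the whole past.
\end{example}

\begin{example}\label{exflat}
In \eqref{model}, take $U=[0,1]$, any $M<0$ and any $K,N,L$, and add $u^3$ to $f$. The control $\bar u\equiv0$ is still singular in the classical sense. The direction $w=1$ has the same four coefficients, but it is no longer flat. For $0\le u\le\eps$ we have $u^3\ge u^4/\eps$, and $(M,K-24/\eps,N,L)$ satisfies \eqref{cond} when $\eps$ is small. So $\bar u$ is a weak local minimizer. Without flatness, therefore, $K,N,L$ impose no positive lower bound on $-M$.
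\end{example}

\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{thmkappa}}\label{pfkappa}

Put
\[
p=-\phi'/2,\qquad\lambda=2\phi(z_0),\qquad a=\phi(z_0)/z_0^2,\qquad\kappa_*=2\sqrt a/\lambda=\big(z_0^2\phi(z_0)\big)^{-1/2}.
\]
By \eqref{num}, $4.84<\kappa_*<4.85$.

\medskip\noindent\emph{Step 1: $\kappa\le\kappa_*$.}
The derivative of $\phi+az^2$ is $2(az-p)$. It increases, and it vanishes at $z_0$ because $\psi(z_0)=0$. So $\phi+az^2$ decreases from $1$ to $\lambda$ on $[0,z_0]$. For $x\ge0$ and $y\in\R$, define
\[
V(x,y)=\begin{cases}y^3\phi(z)&\text{if }y>0\text{ and }z=xy^{-3/2}\le z_0,\\ \lambda y^3-ax^2&\text{otherwise.}\end{cases}
\]
This function is continuous, its gradient is locally Lipschitz on $\{x>0\}$, and
\begin{equation}\label{maj}
\lambda y^3-ax^2\le V(x,y)\le(y^+)^3-ax^2 .
\end{equation}
We claim that, for $x>0$ and off the curve $z=z_0$,
\begin{equation}\label{hjb}
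rV_x+\tfrac12r^2V_{yy}\le r^4\chi_{\{y\ge0\}}\qquad\text{for every number }r\ge0 .
\end{equation}

If $y>0$ and $z<z_0$, put $r_*(x,y)=y^{1/2}p(z)^{1/3}$. By \eqref{selfsim} and \eqref{ode}, $V_x=-2r_*^3$ and $V_{yy}=6r_*^2$. Therefore
\begin{equation}\label{fact}
rV_x+\tfrac12r^2V_{yy}-r^4=-r(r-r_*)^2(r+2r_*)\le0 .
\end{equation}
If $y>0$ and $z>z_0$, the same expression equals
\[
r(-2ax+3\lambda yr-r^3)\le2ry^{3/2}(\lambda^{3/2}-az_0).
\]
This is nonpositive, since $\lambda^{3/2}\le az_0$ is equivalent to $8z_0^2\phi(z_0)\le1$, which follows from \eqref{num}. If $y\le0$, both $V_x$ and $V_{yy}$ are nonpositive. This proves \eqref{hjb}.

For fixed $r$, the left side of \eqref{hjb} has constant coefficients. So a mollification of $V$ with radius less than $\delta$ satisfies \eqref{hjb} on $\{x\ge\delta\}$, with $\chi_{\{y\ge-\delta\}}$ on the right. It and its derivatives grow polynomially. Apply It\^o's formula to it from the point $(x+\delta,y)$, and let $\delta\to0$. For $r\in\cV$ and $x\ge0$ we obtain
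\begin{equation}\label{super}
\E V(x+X,y+Y)\le V(x,y)+\E\int r(t)^4\chi_{\{y+Y(t)\ge0\}}\,dt .
\end{equation}
Taking $x=y=0$ and using \eqref{maj} gives $\lambda\E Y^3\le a\E X^2+\E Z^2$. By the scaling \eqref{scale}, $\lambda|\E Y^3|\le2\sqrt a\,\|X\|_2\|Z\|_2$.

\medskip\noindent\emph{Step 2: $\kappa\ge\kappa_*$.}
The functions $\nu^2\phi(\nu z)$ solve the differential equation in \eqref{ode}. Differentiating at $\nu=1$ gives $\cL\psi=-\frac13p^{-1/3}\psi'$. By \eqref{selfsim}, the function $\tilde V=y^3\psi(z)$ therefore satisfies
\begin{equation}\label{lin}
r_*\tilde V_x+\tfrac12r_*^2\tilde V_{yy}=0\qquad\text{for }0<z\le z_0 .
\end{equation}

Solve
\[
d\xi=r_*(\xi,\eta)\,dt,\qquad d\eta=r_*(\xi,\eta)\,dB,\qquad(\xi,\eta)(0)=(z_0/2,1).
\]
For $j\ge2$, let $\tau_j$ be the first time at which $\xi\eta^{-3/2}=z_0$, $\eta=j$ or $t=j$. Up to $\tau_j$ we have $\xi\ge z_0/2$ and $\eta^{3/2}\ge\frac12$. So the solution stays in a compact set on which $r_*$ is smooth, and $r_*\ge c>0$ there, with $c$ independent of $j$. In particular, $r_j=r_*(\xi,\eta)\chi_{[0,\tau_j]}$ belongs to $\cV$.

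Let $\xi_j,\eta_j,\hat z_j$ be the values of $\xi,\eta,\xi\eta^{-3/2}$ at $\tau_j$, and put $m_j=\E\eta_j^3$. By \eqref{fact}, \eqref{lin} and It\^o's formula,
\begin{equation}\label{two}
\E\big[\eta_j^3\phi(\hat z_j)\big]=\phi(z_0/2)+\E\int r_j^4\,dt,\qquad
\E\big[\eta_j^3\psi(\hat z_j)\big]=\psi(z_0/2)>0 .
\end{equation}

The sequence $m_j$ is nondecreasing. Suppose that it is bounded. By Doob's inequality, $\sup_j\sup_{t\le\tau_j}\eta(t)$ then lies in $L^3$. Since $c\tau_j\le\xi_j\le z_0\eta_j^{3/2}$, the sequence $\tau_j$ is a.s.\ bounded too. Hence, almost surely, $\hat z_j=z_0$ for large $j$. Dominated convergence gives $\E[\eta_j^3\psi(\hat z_j)]\to0$, contrary to \eqref{two}. Thus $m_j\to\infty$.

Let $g$ be continuous on $[0,z_0]$. Since $\psi>0$ on $[0,z_0)$, for each $\delta>0$ we have $|g-g(z_0)|\le\delta+C_\delta\psi$. By \eqref{two}, it follows that $\E[\eta_j^3g(\hat z_j)]/m_j\to g(z_0)$. We use this with $g=z^2$ and $g=\phi$. For $r_j$ we have $X=\xi_j-z_0/2$ and $Y=\eta_j-1$, so
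\[
\frac{\E X^2}{m_j}\to z_0^2,\qquad\frac{\E Z^2}{m_j}\to\phi(z_0),\qquad\frac{\E Y^3}{m_j}\to1 .
\]
The second quotient in \eqref{Lambda} thus tends to $\kappa_*$.

\medskip\noindent\emph{Step 3: $\kappa_k<\kappa$.}
A needle of height $\alpha$ and length $\theta$ moves $(X,Y)$ by $\Delta=(\alpha\theta,\alpha\sqrt\theta\,G)$, where $G$ is standard normal. For $\zeta=(x,y)$, put
\[
d(\zeta,\alpha,\theta)=V(\zeta)+\alpha^4\theta-\E V(\zeta+\Delta),\qquad e=\alpha^2\theta^2+\alpha^4\theta,\qquad\Gamma(\zeta)=x^2+|y|^3 .
\]
Then $d\ge0$ by \eqref{super}, and $\E\Gamma(\Delta)\le2e$.

At $\zeta=0$, \eqref{super} gives $d\ge\frac12\alpha^4\theta$. The upper bound in \eqref{maj} and Young's inequality give $d\ge\frac a2\alpha^2\theta^2-C\alpha^4\theta$. Together these yield $d(0,\alpha,\theta)\ge ce$ with $c>0$.

Both $V$ and $\Gamma$ are continuous and homogeneous of degree $6$ under the dilations $(x,y)\mapsto(\nu^3x,\nu^2y)$. Hence, for each $\delta>0$,
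\[
|V(\zeta+\zeta')-V(\zeta')|\le\delta\,\Gamma(\zeta')+C_\delta\Gamma(\zeta).
\]
Choosing $\delta$ small, we obtain $e\le C\big(d(\zeta,\alpha,\theta)+\Gamma(\zeta)\big)$ for all $\zeta$.

Let $r$ consist of $k$ needles, and put $\zeta_j=(X(s_j),Y(s_j))$. Let $d_j$ and $e_j$ be the means of $d$ and $e$ for the $j$th needle. Since $\E\Gamma(\zeta_j)\le C_k\sum_{i<j}e_i$, induction on $j$ gives $\sum e_j\le C_k\sum d_j$, and we may take $C_k>1$. The sum of the $d_j$ telescopes by the strong Markov property. Thus, by \eqref{maj},
\[
C_k^{-1}\E Z^2\le\sum_jd_j=\E Z^2-\E V(X,Y)\le\E Z^2+a\E X^2-\lambda\E Y^3 .
\]
The scaling \eqref{scale} preserves the number of needles. Therefore $\kappa_k\le\kappa\,(1-C_k^{-1})^{1/2}$. \qed

\subsection{Three lemmas on scalar controls}\label{scalar}

In this subsection (A2) holds, $U$ is $[0,1]$ or $[-1,1]$, $\bar u\equiv0$, and $w=1$ is singular a.e. We denote the control by $\rho$ and its state by $\bar x+y$. We also put
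\[
D=\cG_{uuu}(t,0,0),\qquad\Pi=1+\sum_{j=1}^3\big(|P_j|+|Q_j|\big).
\]
In this setting $M=\bS\tilde b$, $N=R\sigma_u$ and $L=\bS\sigma_{uu}$.

\begin{lemma}\label{lemcost}
For every admissible $\rho$,
\[
J(0)-J(\rho)=\E\int_0^T\Big[\frac D6\rho^3+\frac K{24}\rho^4+\rho\,\bS y+\frac12\rho^2Ry\Big]dt+\mathcal R,
\]
where
\[
|\mathcal R|\le C\,\E\int_0^T\Pi\big(|\rho|^5+|\rho|^3|y|+|\rho||y|^2+|y|^4\big)dt+C\,\E|y(T)|^4 .
\]
\end{lemma}

\begin{proof}
We have $dy=\Delta b\,dt+\Delta\sigma\,dW$. Apply It\^o's formula to $\Psi(t,y(t))$. The stochastic integrals are martingales, so \eqref{adj} gives
\[
J(0)-J(\rho)=\E\int_0^T\big[\cG(t,y,\rho)-\cT\cG(t,\cdot,0)(y)\big]dt+\E\big[(\cT\Delta h-\Delta h)(y(T))\big].
\]
The last term is at most $C\E|y(T)|^4$ in absolute value.

For $|y|\le1$, the derivatives of $\cG$ of orders $2$ to $5$ are bounded by $C\Pi$. Hence $\cG(t,y,0)-\cT\cG(t,\cdot,0)(y)=O(\Pi|y|^4)$, and
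\[
\cG(t,y,\rho)-\cG(t,y,0)=\cG(t,0,\rho)+\big[\cG_y(t,0,\rho)-\cG_y(t,0,0)\big]y+O(\Pi|\rho||y|^2).
\]
Expanding in $\rho$ gives the stated integrand and error.

For $|y|>1$, both the exact and the stated integrand are $O(\Pi|y|^3)$. Here the terms $f_xy$ cancel, and $|f_u|\le C\Pi$ because $\cG_u(t,0,0)=0$.
\end{proof}

For the control $\eps\rho$ we have $y=\eps y_1+O(\eps^2)$ in every $L^p$, uniformly in time. Lemma \ref{lemcost} therefore recovers \eqref{int} at any weak local minimizer.

\begin{lemma}\label{lemnoise}
If \eqref{int} holds, then $\bS y_0=0$ a.e.\ for every admissible $\rho$, where $y_0$ is given by \eqref{y1}.
\end{lemma}

\begin{proof}
The processes $\Sigma=\bS\Phi$ and $\zeta=\Phi^{-1}\sigma_u$ are square integrable. Let $s<t$ be Lebesgue points of both. For small $\theta>0$, put
\[
\xi=\Sigma(t)\zeta(s),\qquad G_\theta=\theta^{-1/2}\big(W(s+\theta)-W(s)\big),\qquad E=\{\xi G_\theta>0\}\in\cF_t .
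\]
Test \eqref{int} with $\chi_{[s,s+\theta]}+\chi_E\chi_{[t,t+\theta]}$. The Lebesgue integral in \eqref{y1} contributes $O(\theta^2)$. In the other term, replace $\Sigma$ and $\zeta$ on each of the two intervals by their values at the left endpoint. By the Cauchy--Schwarz inequality and the It\^o isometry, the error is $o(\theta^{3/2})$, uniformly in $E$. After this replacement, the interaction of each interval with itself has mean zero. What remains is
\[
\theta^{3/2}\,\E(\xi G_\theta)^+\le o(\theta^{3/2}).
\]

Let $\xi'$ be $\xi$ truncated to $[-1,1]$. Let $\xi'_\theta$ be its conditional expectation given the increments of $W$ outside $[s,s+\theta]$. Then $\xi'_\theta\to\xi'$ in $L^2$, and $\xi_\theta'$ is independent of $G_\theta$. Hence
\[
\frac{\E|\xi'|}{\sqrt{2\pi}}=\lim_{\theta\to0}\E(\xi'_\theta G_\theta)^+=\lim_{\theta\to0}\E(\xi'G_\theta)^+=0 .
\]
By Fubini's theorem, for a.e.\ $t$, almost surely $\Sigma(t)\zeta(s)=0$ for a.e.\ $s<t$.

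Fix such a $t$, and partition $[0,t]$ by equally spaced points $t_i$ with mesh $\delta$. As $\delta\to0$, the sums
\[
\sum_i\Big(\frac1\delta\int_{t_{i-1}}^{t_i}\zeta\rho\,ds\Big)\big(W(t_{i+1})-W(t_i)\big)
\]
converge in $L^2$ to $\int_0^t\zeta\rho\,dW$. Each sum is annihilated by $\Sigma(t)$, and so is the limit.
\end{proof}

\begin{lemma}\label{lemstate}
Let $\eps\le1$ and $I=[\tau,\tau+\eps^2]\subset[0,T]$. Suppose that $|\rho|\le\eps$ and that $\rho$ vanishes outside $I$. Put
\[
a_p=\Big\|\Big(\int\rho^2dt\Big)^{1/2}\Big\|_p,\qquad\gamma=\E\Big[\Big(\int|\rho|\,dt\Big)^2+\int\rho^4dt\Big].
\]
Then, for $p\ge2$,
\begin{gather}
\Big\|\sup_{[0,T]}|y|\Big\|_p\le C_pa_p,\qquad a_p\le\eps^2,\qquad a_3^3\le\gamma\le2\eps^6,\qquad a_4^4\le\eps^2\gamma,\label{e1}\\
\Big\|\sup_I\Big|y-\int_\tau^\cdot\sigma_u\rho\,dW\Big|\Big\|_3\le C\eps\gamma^{1/3},\label{e2}\\
\Big\|\sup_I\Big|y-y_0-\int_\tau^\cdot\tilde b\rho\,dt-\frac12\int_\tau^\cdot\sigma_{uu}\rho^2\,dW\Big|\Big\|_2\le C\eps\gamma^{1/2}.\label{e3}
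\end{gather}
\end{lemma}

\begin{proof}
The first bound in \eqref{e1} is the usual stability estimate for \eqref{sys}. The others follow from the size of $\rho$ and $I$, and from \eqref{holder} applied to $|\rho|$.

The process in \eqref{e2} has drift $O(|y|+|\rho|)$ and diffusion $O(|y|+\rho^2)$. By the BDG inequality, its norm is at most $C\eps a_3$.

For \eqref{e3}, note that $\eta=y-y_0$ vanishes at $\tau$ and solves
\[
d\eta=\big(b_x\eta+\tilde b\rho+e_1\big)dt+\big(\sigma_x\eta+\tfrac12\sigma_{uu}\rho^2+e_2\big)dW,
\]
where $|e_1|\le C(|y|^2+\rho^2)$ and $|e_2|\le C(|y|^2+|\rho||y|+|\rho|^3)$. By \eqref{e1},
\[
\E\Big(\int_I|e_1|\,dt\Big)^2+\E\int_I|e_2|^2dt\le C(a_4^4+\eps^2\gamma)\le C\eps^2\gamma .
\]
It follows that $\|\sup_I|\eta|\|_2\le C\gamma^{1/2}$. Since $I$ has length $\eps^2$, the integrals of $b_x\eta$ and $\sigma_x\eta$ contribute at most $C\eps\gamma^{1/2}$. This proves \eqref{e3}.
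\end{proof}

\subsection{Proof of Theorem \ref{thmnec}}\label{pfnec}

\emph{Step 1: reduction to a scalar control.}
The set of $(t,\omega,v)$ for which $w=v-\bar u(t)$ contradicts (i) is measurable for the product of the progressive $\sigma$-field and the Borel $\sigma$-field of $U$. The same is true for (ii). By the projection and selection theorems \cite[Theorems III.22 and III.23]{CV}, such a set has a projection that is measurable in the completion, and it has a measurable selection over that projection. Put $w=0$ off the projection. It is thus enough to prove each assertion a.e.\ along one progressively measurable process $w(\cdot)$ that satisfies its hypothesis a.e.

Replace $u$ in the data by $\bar u(t)+\rho w(t)$, with $\rho\in[0,1]$ for (i) and $\rho\in[-1,1]$ for (ii). The new data satisfy (A2), and $\rho\equiv0$ is a weak local minimizer. The adjoint processes and the coefficients \eqref{coef} do not change. We are now in the setting of Subsection \ref{scalar}, and \eqref{int} holds.

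\medskip\noindent\emph{Step 2: the scaling limit.}
Let $\tau$ be a Lebesgue point of $(\Theta,D,\Pi)$, and let $E\in\cF_\tau$. Let $r$ be a predictable functional with values in the reduced control region that vanishes after time $1$. With $B(s)=\eps^{-1}(W(\tau+\eps^2s)-W(\tau))$, define
\[
\rho(\tau+\eps^2s)=\eps\,\chi_E\,r(s,B),\qquad0\le s\le1,
\]
and $\rho=0$ at other times. Note that $B$ is independent of $\cF_\tau$.

By \eqref{e1} and $\int_I\|\Pi(t)\|_2\,dt=O(\eps^2)$, the remainder in Lemma \ref{lemcost} is $O(\eps^7)$. Next, freeze the coefficients in \eqref{e2} and \eqref{e3} at $\tau$. For $t=\tau+\eps^2s$ this gives, in $L^2(\Omega)$ and uniformly in $s\in[0,1]$,
\begin{align*}
y(t)&=\eps^2\chi_E\,\sigma_u(\tau)Y(s)+o(\eps^2),\\
y(t)-y_0(t)&=\eps^3\chi_E\big[\tilde b(\tau)X(s)+\tfrac12\sigma_{uu}(\tau)Z(s)\big]+o(\eps^3).
\end{align*}
Insert the first formula in $Ry$. Insert the second in $\bS y$, which equals $\bS(y-y_0)$ by Lemma \ref{lemnoise}. Freezing $\bS$, $R$ and $K$ at $\tau$ costs $o(\eps^6)$, by the Cauchy--Schwarz inequality. Using \eqref{ito}, we arrive at
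\begin{equation}\label{limit}
0\ge J(0)-J(\rho)=\frac16\E\int_ID\rho^3\,dt+\eps^6\,\E\big[\chi_EF_\tau(r)\big]+o(\eps^6).
\end{equation}
Here $F_\tau(r)$ is \eqref{F} with the coefficients evaluated at $(\tau,\omega)$ and the expectation taken over $B$ only.

\medskip\noindent\emph{Step 3: conclusion.}
In case (i), $D=0$. Since $E$ is arbitrary, \eqref{limit} gives $F_\tau(r)\le0$ a.s.\ for each $r$. Now $F_\tau(r)$ depends on $r$ only through the four moments in \eqref{ito}. Choose countably many $r$ whose moment vectors are dense among all those that occur. Then, almost surely, $F_\tau(r)\le0$ for all the test processes at once. Lemma \ref{lemF} gives (i).

In case (ii), take $r=\pm\chi_{[0,1]}$ and divide \eqref{limit} by $\eps^5$. This gives $\E[\chi_ED(\tau)]=0$. So $D=0$ a.e., and $w$ is flat. As before, $F_\tau(r)\le0$ a.s., now also for signed $r$. Take
\[
r=\chi_{(0,\frac14]}-\chi_{(\frac14,\frac12]}+\chi_{\{Y(1/2)>0\}}\big(\chi_{(\frac12,\frac34]}-\chi_{(\frac34,1]}\big).
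\]
Then $X=0$ and $\E Y^3=3\E(AY)=\frac32\E\,Y(\frac12)^+>0$. For rational $\alpha\in[-1,1]$ we get
\[
F_\tau(\alpha r)=\frac{\alpha^3}6N\,\E Y^3+\frac{\alpha^4}{24}K\,\E Z^2\le0 .
\]
Letting $\alpha\to0$ from both sides shows that $N=0$. \qed

\subsection{Proof of Theorem \ref{thmsuf}}\label{pfsuf}

For small $\eps>0$, put
\[
\tau'=(\tau+\eps^2)\wedge\inf\{t>\tau:|\Theta(t)-\Theta(\tau)|\ge\eps\}.
\]
By continuity, $\tau'>\tau$. Let $0\le\rho\le\eps$ vanish outside $[\tau,\tau']$, and form $X,Y,Z,A$ from $\rho$ and $W$. The constants below do not depend on $\eps$ or $\rho$.

Since $\Pi$ is bounded, H\"older's inequality and \eqref{e1} give
\[
|\mathcal R|\le C\big(\eps\gamma+\eps a_3^3+\gamma^{1/2}a_4^2+a_4^4\big)\le C\eps\gamma .
\]
By the choice of $\tau'$ and the BDG inequality, \eqref{e2} and \eqref{e3} remain true with $\sigma_u,\tilde b,\sigma_{uu}$ frozen at $\tau$. We pair the first with $\|A\|_{3/2}\le\gamma^{2/3}$ and the second with $\|X\|_2\le\gamma^{1/2}$. Freezing $\bS,R,K$ costs at most $C\eps\gamma$ in the same way. Lemmas \ref{lemcost} and \ref{lemnoise} then yield
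\[
J(0)-J(\rho)\le\E\Big[\frac{M(\tau)}2X^2+\frac{N(\tau)}6Y^3+\frac{L(\tau)}2XZ+\frac{K(\tau)}{24}Z^2\Big]+C\eps\gamma .
\]

The coefficients at $\tau$ are bounded and satisfy \eqref{cond} with the margin $c_0$. So there is a constant $c>0$ such that $(M+4c,K+48c,N,L)$ satisfies \eqref{cond} at $\tau$, almost surely. Conditionally on $\cF_\tau$, the process $\rho(\tau+\cdot)$ is zero or belongs to $\cV$. By Lemma \ref{lemF}, the expectation above is therefore at most $-2c\gamma$. Choosing $\eps$ with $C\eps\le c$ completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{BS} J.~F. Bonnans and F.~J. Silva, \emph{First and second order necessary conditions for stochastic optimal control problems}, Appl. Math. Optim., 65 (2012), pp.~403--439.

\bibitem{Bur} D.~L. Burkholder, \emph{Boundary value problems and sharp inequalities for martingale transforms}, Ann. Probab., 12 (1984), pp.~647--702.

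\bibitem{CV} C. Castaing and M. Valadier, \emph{Convex Analysis and Measurable Multifunctions}, Lecture Notes in Math. 580, Springer, 1977.

\bibitem{Dav} B. Davis, \emph{On the $L^p$ norms of stochastic integrals and other martingales}, Duke Math. J., 43 (1976), pp.~697--704.

\bibitem{Dm} A.~V. Dmitruk, \emph{Quadratic order conditions of a local minimum for singular extremals in a general optimal control problem}, Proc. Sympos. Pure Math., 64 (1999), pp.~163--198.

\bibitem{EPQ} N. El Karoui, S. Peng, and M.~C. Quenez, \emph{Backward stochastic differential equations in finance}, Math. Finance, 7 (1997), pp.~1--71.

\bibitem{FZZ} H. Frankowska, H. Zhang, and X. Zhang, \emph{First and second order necessary conditions for stochastic optimal controls}, J. Differential Equations, 262 (2017), pp.~3689--3736.

\bibitem{GK} R. Gabasov and F.~M. Kirillova, \emph{High order necessary conditions for optimality}, SIAM J. Control, 10 (1972), pp.~127--168.

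\bibitem{Jac} D.~H. Jacobson, \emph{A new necessary condition of optimality for singular control problems}, SIAM J. Control, 7 (1969), pp.~578--595.

\bibitem{Jing} G. Jing, \emph{Robust pointwise second order necessary conditions for singular stochastic optimal control with model uncertainty}, arXiv:2403.15703.

\bibitem{LZZ} Q. L\"u, H. Zhang, and X. Zhang, \emph{Second order optimality conditions for optimal control problems of stochastic evolution equations}, arXiv:1811.07337.

\bibitem{Peng} S. Peng, \emph{A general stochastic maximum principle for optimal control problems}, SIAM J. Control Optim., 28 (1990), pp.~966--979.

\bibitem{SS} W. Schachermayer and F. Stebegg, \emph{The sharp constant for the Burkholder--Davis--Gundy inequality and non-smooth pasting}, arXiv:1507.07699.

\bibitem{Tang} S. Tang, \emph{A second-order maximum principle for singular optimal stochastic controls}, Discrete Contin. Dyn. Syst. Ser. B, 14 (2010), pp.~1581--1599.

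\bibitem{ZZ1} H. Zhang and X. Zhang, \emph{Pointwise second-order necessary conditions for stochastic optimal controls, Part I: The case of convex control constraint}, SIAM J. Control Optim., 53 (2015), pp.~2267--2296; numbering as in arXiv:1409.2783.

\bibitem{ZZ2} H. Zhang and X. Zhang, \emph{Pointwise second-order necessary conditions for stochastic optimal controls, Part II: The general case}, SIAM J. Control Optim., 55 (2017), pp.~2841--2875.

\end{thebibliography}

\end{document}
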